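\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{A sampling law for information propagation through untuned neural circuits}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Which population codes can get their information through the circuits that lie downstream of them? Existing answers concern particular circuit models. We give one that holds for every architecture, provided the circuit is \emph{untuned}: wired without reference to the tuning curves of its individual input cells. We consider populations whose tuning curves are drawn independently from a common distribution and whose shared noise is arbitrary. Each cell has finitely many response values, all with probability bounded away from zero. We prove that an untuned circuit with $N$ inputs and $n$ unreliable binary outputs transmits no more Fisher or Shannon information than a random sample of, on average, $Cn$ cells, together with the pooled activity of, on average, $CN$ cells. The constant $C$ depends only on the single-cell noise levels. Conversely, for binary cells, randomly wired networks of width $n$ and fixed depth, with any nonconstant monotone gain, transmit the Fisher information of $cn$ cells, up to an exponentially small error. These bounds characterize robust codes among large binary populations that have a constant pooled rate and capture a fixed share of the upstream information. For such codes, surviving added noise, surviving deep random networks with $o(N)$ cells per layer, and surviving some untuned bottleneck of size $o(N)$ are all equivalent. Each holds exactly when a vanishing fraction of the cells already carries nearly all of the information.

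\section*{Author Summary}

A standard experiment records many neurons, draws random subsets of them, and plots stimulus information against the size of the subset. We show that this curve also determines how much information the population can send to other brain areas, up to a constant factor in the number of cells. Suppose that the neurons are individually unreliable, that their average activity is uninformative, and that the receiving circuit has not been matched to them cell by cell. Then no amount of nonlinearity, depth or recurrence lets the circuit beat a proportionate number of wires attached to randomly chosen neurons. A code that spreads its information thinly over many cells can therefore cross a bottleneck only with the help of specific wiring.

\section{Introduction}

Correlated variability has a large effect on the information in a neural population \cite{zohary,shamir,ecker}. In particular, differential correlations, which mimic fluctuations of the stimulus, make information saturate as cells are added \cite{moreno}. To guide behavior, though, that information has to pass through further circuits, and these are noisy and often convergent.

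Zylberberg, Pouget, Latham and Shea-Brown \cite{zyl} asked which codes best survive the passage. They showed that equally informative codes can differ widely in robustness, and that differential correlations are optimal when the next stage is linear. For a nonlinear stage they obtained partial results, and they left recurrent circuits open. They also found that redundancy, measured against trial-shuffled responses, is neither necessary nor sufficient for robustness. This leaves the basic question unanswered. Is there a property of the code alone that decides whether its information can propagate, whatever the circuit looks like?

Related work also fixes a circuit model. It includes studies of connectivity in linear or spiking networks \cite{toyoizumi,beck,renart}, of linear readouts with imprecise weights \cite{hendler}, and of mutual information in large random feedforward networks \cite{reeves,gabrie}. The closest results that allow arbitrary processing come from estimation under communication constraints \cite{zhang,han}. Hadar et al.\ \cite{hadar} showed that, for estimating the correlation between two binary or Gaussian sources, $n$ transmitted bits are worth of order $n$ joint samples. Their bound allows interaction and has a sharp constant, but it concerns that one-parameter problem. Andoni et al.\ \cite{andoni} proved a one-way communication bound for testing independence. Barnes and \"Ozg\"ur \cite{barnes} bounded Fisher information by capacity times the sub-Gaussian variance of the score. That bound is linear in capacity, so it does not see the shape of a code's information curve.

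Here we compare an arbitrary circuit with the whole curve. Let $I(m)$ be the information in $m$ randomly chosen cells, a quantity now estimated in large recordings \cite{rumyantsev,kafashan}. We assume that tuning curves are drawn independently, that responses are discrete with a minimum of private variability, and that the circuit is untuned. Our main result is that a circuit with $n$ unreliable outputs is worth at most $O(n)$ sampled cells plus the pooled activity of $O(N)$ cells (Theorem~\ref{thm:main}). The inequality has no additive error, and it is uniform over architectures, tuning curves and shared noise of any dimension. For binary cells, random networks of fixed depth attain the sampling term up to a constant factor in $n$ (Theorem~\ref{thm:random}). If, in addition, the pooled rate is constant and the population captures a fixed share of the upstream information, robustness is equivalent to saturation of $I(m)$ (Theorem~\ref{thm:equiv}).

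\section{Results}

\subsection{Problem formulation: information propagation through an arbitrary circuit}
\label{sec:setup}

The stimulus $s$ determines the distribution $P_s$ of an upstream state $u$, which contains everything that the cells share on a given trial. There are $N$ cells. Cell $i$ has a \emph{label} $\theta_i$, which specifies its tuning curve. The labels are drawn independently from a distribution $\Pi$, and independently of $u$. Both $u$ and the labels may take values in any standard Borel space. Given $u$ and the labels, the responses $x_1,\dots,x_N$ are independent and lie in a finite set $\mathcal A$ with at least two elements, with
\begin{equation}
\label{eq:floor}
\Pr(x_i=a\mid u,\theta_i)=f_{\theta_i}(a|u)\ge\delta>0\qquad\text{for all }a\in\mathcal A .
\end{equation}
We call $\delta$ the \emph{noise floor}. A code is \emph{binary} if $\mathcal A=\{-1,1\}$.

Taking $u=s+\xi$, with $\xi$ a shared noise, gives differential correlations. Taking $u$ to be a Gaussian vector, and $\theta$ a weight vector and threshold, gives a spiking layer like that of \cite{zyl}, with occasional failures and spontaneous spikes. The state $u$ can also be the spike pattern of an entire upstream population, with any correlations. In that case $\theta_i$ picks a presynaptic cell and $x_i$ is an unreliable copy of its response.

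We assume that $P_s$ is differentiable in quadratic mean at the stimulus of interest, with score $S=S(u)$ and Fisher information $I_u=\E S^2$. Any observation $\F$ generated from $u$, without further access to $s$, then has Fisher information \cite{lecam}
\begin{equation}
\label{eq:V}
V(\F)=\E\big[\E[S|\F]^2\big]\le I_u .
\end{equation}
We call a cell \emph{identified} if both its label and its response are observed, and \emph{anonymous} if only its response is. Let $I(m,k)$ be the information in $m$ identified cells and $k$ anonymous ones. The information curve is $I(m)=I(m,0)$, and the population contains $I_x=I(N)$.

Anonymous cells matter only through the histogram of their responses, that is, their pooled activity. Each responds according to
\begin{equation}
r(a|u)=\int f_\theta(a|u)\,\Pi(d\theta).
\end{equation}
We call the code \emph{rate-neutral} if $r$ does not depend on $u$, in which case $I(m,k)=I(m)$. An example is a code for an angle $u$ with uniformly distributed preferred angles.

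A \emph{circuit} is any conditional distribution $Q(y|\xx)$ of an output $y$ given $\xx=(x_1,\dots,x_N)$. It may be implemented by any number of hidden neurons, with any dynamics. It is \emph{untuned} if it does not depend on the realized labels. It may be random, and it may be optimized with full knowledge of $\Pi$, $f$ and the family $P_s$. The transmitted information is
\begin{equation}
I_y=V(\theta_1,\dots,\theta_N,y).
\end{equation}
Thus the observer who decodes $y$ knows every tuning curve, as well as the circuit, and $I_y$ is an average over the draw of the tuning curves. We take the set of outputs to be finite. Upper bounds for continuous outputs follow by quantizing more and more finely.

Finally, we measure the size of the bottleneck. A circuit has \emph{range} at most $\Lambda$ if
\begin{equation}
\label{eq:range}
Q(y|\xx)\le e^{\Lambda}\,Q(y|\xx')\qquad\text{for all }y,\xx,\xx'.
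\end{equation}
Suppose the output consists of $n$ binary neurons, each flipped independently with probability $p\in(0,1/2]$. Then one can take $\Lambda=n\ln[(1-p)/p]$, whatever happens inside the circuit.

\subsection{An untuned circuit is worth at most a proportionate random sample}

\begin{theorem}
\label{thm:main}
For every noise floor $\delta$ there is a constant $C=O(\delta^{-9})$ with the following property. For all $N$ and $\Lambda$ there are independent random integers $\nu$ and $K$, whose laws depend only on $\delta$, $\Lambda$ and $N$, such that every code with floor $\delta$ and every untuned circuit of range at most $\Lambda$ satisfy
\begin{equation}
\label{eq:main}
I_y\le \E\, I(\nu,K),\qquad \E\nu\le C(\Lambda+1),\qquad \E K\le CN .
\end{equation}
The same inequality holds with Shannon information in place of Fisher information, for any stimulus distribution. For rate-neutral codes the Fisher information also satisfies, for $0<\epsilon<1$,
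\begin{equation}
\label{eq:tail}
I_y\le I\big(\lceil C(\Lambda+1+\ln(1/\epsilon))\rceil\big)+\epsilon I_u .
\end{equation}
\end{theorem}

The proof is in Methods, Secs.~\ref{sec:gain}--\ref{sec:finish}. For rate-neutral codes the bound does not involve $N$. A circuit may listen to as many cells as it likes and still gain only a constant factor over relaying a few of them.

The pooled term also disappears for \emph{every} binary code if the circuit's inputs are multiplied by independent uniform signs that are known to the observer. Absorbing each sign into the cell's label makes the code rate-neutral, and changes neither $\delta$ nor $I(m)$. This applies, in particular, to networks with independent, symmetrically distributed input weights.

As a first consequence, consider a rate-neutral code whose information grows linearly, so that $I(m)\le a_1m$ for all $m$ and $I_x\ge a_0N$. Equation~\eqref{eq:main} gives
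\begin{equation}
\label{eq:linear}
\frac{I_y}{I_x}\le \frac{Ca_1}{a_0}\,\frac{\Lambda+1}{N}.
\end{equation}
Such a code loses almost all of its information in every untuned circuit with range $o(N)$.

\subsection{Why the bound holds, and why its assumptions are needed}

The idea of the proof is to take the labels away from the observer one at a time. In exchange for each label we offer the cell's anonymous response. Once all labels are gone, the output of the circuit adds nothing to the pooled activity, because the observer could have run the circuit on the anonymous responses.

The exchange is nearly fair for the following reason. Given $u$, the label of a cell is distributed like the label of any other cell with the same response. A modest reference sample of identified cells therefore lets the observer make the same use of a response as of a label. One reference sample can serve for many exchanges. It has to be enlarged only to the extent that the output $y$ has shifted the odds of the cell's response, and the squares of these shifts sum to at most $2\Lambda$ over the population.

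None of the three qualifications in the theorem can be removed (Methods, Sec.~\ref{sec:examples}). A tuned circuit can select rare informative cells. A circuit can average many weakly tuned, identical cells, which is why the pooled term appears. And parity computations amplify sparse signals when cells are very reliable, so $C$ must grow at least like $1/\delta$.

\subsection{Noise-free outputs and analog inputs}

Output noise can be replaced by a limit on capacity, at the price of an additive error.

\begin{corollary}
\label{cor:capacity}
Consider a rate-neutral code with floor $\delta$ and $\E S^4<\infty$. If an untuned circuit has Shannon capacity at most $\mathcal C$ nats, then for $0<\epsilon<1$,
\begin{equation}
I_y\le I\big(\lceil 324\,C(\mathcal C+1)/\epsilon^2\rceil\big)+\epsilon\,(\E S^4)^{1/2}.
\end{equation}
\end{corollary}

This covers $n$ noise-free binary outputs, and $n$ bounded firing rates with additive Gaussian noise of fixed variance. In both cases $\mathcal C=O(n)$.

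Because Theorem~\ref{thm:main} is uniform in $N$ for rate-neutral codes, it also applies to analog input currents, which are limits of sums of many discrete events.

\begin{corollary}
\label{cor:analog}
Let $u$ be a unit vector in $\mathbb R^d$. Suppose a circuit of range at most $\Lambda$ receives only the currents
\begin{equation}
h_j=\ww_j\cdot u+\sigma\zeta_j,\qquad j=1,\dots,M,
\end{equation}
where $\sigma>0$, the $\ww_j$ and $\zeta_j$ are independent standard Gaussians, and the circuit does not depend on the $\ww_j$. Let $I_{\rm lin}(m)$ be the Fisher information in $m$ linear neurons $\ww\cdot u+(\sigma/2)\zeta$ of the same kind. In both cases the observer knows the weights. Then
\begin{equation}
I_y\le\E\, I_{\rm lin}(\nu),\qquad \E\nu\le C_\sigma(\Lambda+1),
\end{equation}
where $C_\sigma$ depends only on $\sigma$, and the law of $\nu$ only on $\sigma$ and $\Lambda$.
\end{corollary}

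For normalized activity and Gaussian input weights, then, the linear stage studied in \cite{zyl} bounds every nonlinear, deep or recurrent continuation. One need only halve its noise and multiply its width by a constant. The corollaries are proved in Secs.~\ref{sec:capacity} and~\ref{sec:analog}.

\subsection{Randomly wired networks attain the bound}

Relaying $n$ cells transmits $I(n)$. Generic nonlinear networks do as well, up to a constant factor in $n$. Consider $L$ layers of binary neurons on top of a binary code. A neuron that reads a layer $\zz\in\{-1,1\}^M$ has its own weight vector $\ww$, with independent Gaussian entries of mean zero and variance $1/M$. Given the weights and $\zz$, the neurons respond independently, with means $g(\ww\cdot\zz)\in[-1,1]$. We assume that
\begin{equation}
\label{eq:gamma}
\gamma=\E[Z g(Z)]\ne0,\qquad Z\sim\mathcal N(0,1),
\end{equation}
which holds for every monotone gain function that is not constant. The output $y$ is the last layer.

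\begin{theorem}
\label{thm:random}
There are constants $c,C'>0$, depending only on $\delta$, $g$ and $L$, such that for every binary code with floor $\delta$, if $N$ and all layer widths are at least $n\ge1$,
\begin{equation}
\label{eq:lower}
I_y\ge I(\lfloor cn\rfloor)-C'e^{-cn}I_u .
\end{equation}
If, in addition, $\sup|g|<1$ and the last layer has exactly $n$ neurons, then $I_y\le I(\lceil C'n\rceil)+e^{-n}I_u$.
\end{theorem}

The proof is in Sec.~\ref{sec:random}. It does not matter whether the stimulus is encoded in mean responses or in correlations of high order.

\subsection{Robust codes are the codes that saturate}

We now let the population grow. The tuning curves and the shared noise may change with $N$ in any way.

\begin{theorem}
\label{thm:equiv}
Consider rate-neutral binary codes with a common floor $\delta$, with $N\to\infty$, $I_x>0$ and $I_u=O(I_x)$. The following are equivalent.
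\begin{enumerate}
\item[(a)] Information saturates: $I(m_N)/I_x\to1$ for some $m_N=o(N)$.
\item[(b)] For every fixed $\sigma$, the fraction of $I_x$ that remains after adding independent Gaussian noise of variance $\sigma^2$ to each response tends to $1$.
\item[(c)] For every $L$ and every gain satisfying Eq.~\eqref{eq:gamma}, there are widths $n_N=o(N)$ for which the random network has $I_y/I_x\to1$.
\item[(d)] Some sequence of untuned circuits with range $o(N)$ has $I_y/I_x\to1$.
\end{enumerate}
\end{theorem}

Condition (b) is a large-population form of the robustness test used in \cite{zyl}. The theorem, proved in Sec.~\ref{sec:equiv}, shows that this simple test is decisive. A code that passes it survives generic nonlinear bottlenecks. A code that fails it loses a nonvanishing fraction of its information, along a subsequence, in every sequence of untuned circuits with range $o(N)$.

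\section{Discussion}

We asked whether some property of a population code decides how well it propagates. For untuned circuits, and for discrete, unreliable cells with independently drawn tuning curves, the answer is the information curve. Apart from the pooled activity, a bottleneck of $n$ unreliable neurons passes at most the information in $O(n)$ random cells. For binary cells, random wiring of fixed depth achieves this order.

This clarifies the role of redundancy. Comparison with shuffled responses does not predict robustness \cite{zyl}. Redundancy in a different sense, that a small random subset says nearly as much as the whole population, is necessary and sufficient under the conditions of Theorem~\ref{thm:equiv}. Differential correlations are one way to produce it. Conversely, diverse tuning curves can make information grow linearly with population size \cite{shamir,ecker}. For rate-neutral codes, Eq.~\eqref{eq:linear} shows that this extra information crosses a bottleneck only if the wiring has been matched to the individual cells.

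Theorem~\ref{thm:main} is also a statement about distributed estimation. One party holds the responses, the other holds the labels, and $y$ is a one-way message. The theorem says that sampling is \emph{less noisy} than communication, in the sense of K\"orner and Marton \cite{korner}. For rate-neutral sources with a noise floor, any bound on the information in random samples, for any estimation or testing problem, thus becomes a bound on one-way communication.

There are several limitations. The results are scaling laws, and our constant is too large for numerical use; we do not know its true order between $1/\delta$ and $1/\delta^9$. The constant $c$ in Theorem~\ref{thm:random} decreases exponentially with depth, and that lower bound refers to optimal decoders, which need not be linear. Unbounded spike counts violate Eq.~\eqref{eq:floor}. Finally, real circuits are partly tuned. The proof allows the circuit to know which of several classes each cell belongs to (Sec.~\ref{sec:finish}), but it does not quantify what finer tuning, such as a given amount of learning, can add.

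\section{Methods}

The proofs are arranged as follows.
\begin{itemize}
\item Sec.~\ref{sec:gain}: elementary facts about information gains.
\item Sec.~\ref{sec:hybrid}: a family of observers that connects the circuit to the random sample.
\item Sec.~\ref{sec:exchange}: the inequality that exchanges a label for a response.
\item Sec.~\ref{sec:finish}: the proof of Theorem~\ref{thm:main}.
\item Secs.~\ref{sec:capacity} and \ref{sec:analog}: the two corollaries.
\item Secs.~\ref{sec:random} and \ref{sec:equiv}: Theorems~\ref{thm:random} and~\ref{thm:equiv}.
\item Sec.~\ref{sec:examples}: examples showing that the assumptions are needed.
\end{itemize}

\subsection{Information gained from one more observation}
\label{sec:gain}

Define the gain from observing $O$ after $\F$ by
\[
\Gamma(O|\F)=\Var\big(\E[S|\F,O]\,\big|\,\F\big).
\]
Then $V(\F,O)-V(\F)=\E\,\Gamma(O|\F)$. By the Cauchy--Schwarz inequality, every square-integrable function $\psi$ of $(\F,O)$ satisfies
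\begin{equation}
\label{eq:cs}
\Cov(S,\psi|\F)^2\le\Gamma(O|\F)\,\E[\psi^2|\F].
\end{equation}
If $O=\pm1$, every function of $O$ is affine, so
\begin{equation}
\label{eq:binary}
\Gamma(O|\F)=\Cov(S,O|\F)^2/\Var(O|\F).
\end{equation}
Suppose $\F$ contains a Poisson number, with mean $\lambda$, of conditionally independent copies of some observation. Differentiating the Poisson weights gives
\begin{equation}
\label{eq:poisson}
\partial_\lambda V(\F)=\E\,\Gamma(O|\F),
\end{equation}
where $O$ is one more copy. Termwise differentiation is valid because $0\le V\le I_u$.

\subsection{Partially observed populations}
\label{sec:hybrid}

We interpolate between two experiments, in the spirit of \cite{guerra}, by revealing randomly chosen variables, as in \cite{montanari}. If the circuit is random we condition on it. Set
\begin{equation}
\kappa=\delta/2\le1/4,\qquad \omega=\kappa/8,\qquad R=\lceil16/\kappa^4\rceil .
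\end{equation}

\paragraph{Sharpened cells.} Define
\[
\tilde f_\theta=\frac{f_\theta-\kappa r}{1-\kappa}.
\]
These are response distributions, with $\tilde f_\theta\ge\kappa$ and $\int\tilde f_\theta\,d\Pi=r$. From here to the end of Sec.~\ref{sec:finish}, the $N$ cells that drive the circuit respond according to $\tilde f$. Given $u$, their responses are still independent with law $r(\cdot|u)$, so the law of $(u,\xx,y)$ is unchanged. Given $(u,\xx,y)$, their labels are independent, and $\theta_i$ has density
\begin{equation}
\label{eq:label}
\tilde f_\theta(x_i|u)/r(x_i|u)\ \ge\ \kappa
\end{equation}
with respect to $\Pi$.

\paragraph{Reference cells.} All additional cells respond to the same $u$ according to the original $f$. A \emph{run} consists of $G$ new identified cells, where $G$ is drawn independently with probabilities $q_j=\Pr(G=j)=\kappa(1-\kappa)^{j-1}$, $j\ge1$. A \emph{batch} consists of $R$ runs.

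\paragraph{The observer.} Fix $\tau,\rho,\lambda,\mu\ge0$ with $\pi=1-\tau-\rho>0$. The observation $\F$ consists of:
\begin{itemize}
\item the output $y$;
\item independently for each $i\le N$, the label $\theta_i$ with probability $\tau$, the response $x_i$ with probability $\rho$, or neither with probability $\pi$;
\item $J=J_0+J_1$ batches, where $\Pr(J_0=j)=\omega(1+\omega)^{-j-1}$ for $j\ge0$, and $J_1$ is Poisson with mean $\lambda$;
\item a Poisson number of new anonymous cells, with mean $\mu$.
\end{itemize}
All these choices are independent and known to the observer. Let $H$ be the set of \emph{hidden} cells, for which neither label nor response is shown, and write $V(\F)=V(\tau,\rho,\lambda,\mu)$. Let $B$ be one more batch and $o$ one more anonymous response. Differentiating with respect to the status of each cell, and using Eq.~\eqref{eq:poisson}, gives
\begin{equation}
\label{eq:derivs}
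\begin{aligned}
\partial_\tau V&=\frac1\pi\,\E\sum_{i\in H}\Gamma(\theta_i|\F),&\qquad
\partial_\lambda V&=\E\,\Gamma(B|\F),\\
\partial_\rho V&=\frac1\pi\,\E\sum_{i\in H}\Gamma(x_i|\F),&
\partial_\mu V&=\E\,\Gamma(o|\F).
\end{aligned}
\end{equation}
All four derivatives are nonnegative.

\paragraph{The total effect of the output on hidden cells.} For $i\in H$, let $p_i(a|u)=\Pr(x_i=a|\F,u)$ and
\[
\beta_i=\E\Big[\sum_a\big(p_i(a|u)-r(a|u)\big)^2\,\Big|\,\F\Big].
\]

\begin{lemma}
\label{lem:budget}
Almost surely, $\sum_{i\in H}\beta_i\le2\Lambda$.
\end{lemma}

\begin{proof}
This is the entropy argument of \cite{imr}. Condition on $u$ and on all of $\F$ except $y$. The hidden responses are then independent with law $r(\cdot|u)$. By Eq.~\eqref{eq:range} and Bayes' rule, conditioning on $y$ multiplies their joint probabilities by at most $e^\Lambda$. The new joint law therefore has relative entropy at most $\Lambda$ from the product law. Relative entropy from a product law is at least the sum of the marginal relative entropies, so $\sum_{i\in H}\KL(p_i\|r)\le\Lambda$. Pinsker's inequality gives $\sum_{i\in H}\|p_i-r\|_2^2\le\sum_{i\in H}\|p_i-r\|_1^2\le2\Lambda$. Now average over $u$ given $\F$.
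\end{proof}

\subsection{Exchanging a label for a response}
\label{sec:exchange}

\begin{lemma}
\label{lem:exchange}
Almost surely, for every $i\in H$,
\begin{equation}
\label{eq:exchange}
\Gamma(\theta_i|\F)\le(1+\omega)^2\,\E\big[\Gamma(x_i|\F,B)\,\big|\,\F\big]
+\frac{17}{\kappa^3}\Big(\E\big[\Gamma(o|\F,B)\,\big|\,\F\big]+\beta_i\,\Gamma(B|\F)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix a value of $\F$. All expectations in this proof are conditional on it. Given $u$, the three objects $(\theta_i,x_i)$, $B$ and $o$ are independent. Put
\[
S_0=S-\E S,\qquad \phi(\theta)=\E[S_0|\theta_i=\theta],\qquad D=\Gamma(\theta_i|\F)=\E\,\phi(\theta_i)^2=\E[S_0\,\phi(\theta_i)].
\]
We may assume $D>0$. By Eq.~\eqref{eq:label} the law of $\theta_i$ is at least $\kappa\Pi$, so
\begin{equation}
\label{eq:phinorm}
\int\phi^2\,d\Pi\le D/\kappa .
\end{equation}

\emph{Step 1: rewriting the gain.} Let $\bar\phi=\int\phi\,d\Pi$, and define
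\begin{equation}
\label{eq:phia}
\phi_a(u)=\int\phi(\theta)\frac{\tilde f_\theta(a|u)}{r(a|u)}\,\Pi(d\theta)
=\frac1{1-\kappa}\left(\frac{\int\phi(\theta)f_\theta(a|u)\,\Pi(d\theta)}{r(a|u)}-\kappa\bar\phi\right).
\end{equation}
Then $\phi_{x_i}(u)=\E[\phi(\theta_i)|u,x_i]$. Jensen's inequality, the bound $r\ge2\kappa$ and Eq.~\eqref{eq:phinorm} give
\begin{equation}
\label{eq:phibounds}
\E\,\phi_{x_i}(u)^2\le D,\qquad \sum_a\phi_a(u)^2\le\frac1{2\kappa}\int\phi^2\,d\Pi\le\frac{D}{2\kappa^2}.
\end{equation}
The sum $\sum_a r(a|u)\phi_a(u)=\bar\phi$ does not depend on $u$, and $\E S_0=0$. With $b_a(u)=p_i(a|u)-r(a|u)$, it follows that
\begin{equation}
\label{eq:Db}
D=\E\Big[S_0\sum_a b_a(u)\,\phi_a(u)\Big].
\end{equation}

\emph{Step 2: estimating $\phi_a(u)$ from the batch.} We remove the factor $1/r$ by randomly truncating a geometric series, a standard way to obtain unbiased estimators \cite{rhee}. For a run $(\theta'_l,x'_l)_{l\le G}$, set
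\[
e_a=\frac{\phi(\theta'_G)}{q_G}\;\mathbf 1\{x'_G=a\text{ and }x'_l\ne a\text{ for all }l<G\}.
\]
Then
\[
\E[e_a|u]=\sum_{j\ge1}\big(1-r(a|u)\big)^{j-1}\int\phi\,f_\theta(a|u)\,d\Pi=\frac{\int\phi\,f_\theta(a|u)\,d\Pi}{r(a|u)} .
\]
Since $1-r\le1-2\kappa\le(1-\kappa)^2$, we also have
\[
\sum_a\E[e_a^2|u]\le\sum_{j\ge1}\frac{(1-\kappa)^{2(j-1)}}{q_j}\int\phi^2\,d\Pi\le\frac{D}{\kappa^3}.
\]
Let $\bar e_a$ be the average of $e_a$ over the $R$ runs in $B$, and put $\alpha_a=(\bar e_a-\kappa\bar\phi)/(1-\kappa)$. This is a function of $B$. By Eq.~\eqref{eq:phia} and $(1-\kappa)^{-2}\le2$,
\[
\E[\alpha_a|u]=\phi_a(u),\qquad\sum_a\Var(\alpha_a|u)\le\frac{2D}{R\kappa^3}\le\omega D .
\]
Together with Eq.~\eqref{eq:phibounds}, this gives
\begin{equation}
\label{eq:alpha}
\E\,\alpha_{x_i}^2\le(1+\omega)D,\qquad \sum_a\E[\alpha_a^2|u]\le D/\kappa^2\quad\text{for every }u .
\end{equation}

\emph{Step 3: splitting the gain.} By unbiasedness, $\phi_a(u)$ can be replaced by $\alpha_a$ in Eq.~\eqref{eq:Db}. Let $\hat S=\E[S_0|B]$. Given $(u,B)$, the responses $x_i$ and $o$ have laws $p_i(\cdot|u)$ and $r(\cdot|u)$. Hence
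\begin{equation}
\label{eq:split}
D=\E\big[(S_0-\hat S)\alpha_{x_i}\big]-\E\big[(S_0-\hat S)\alpha_o\big]+\E\Big[\hat S\sum_a b_a(u)\alpha_a\Big].
\end{equation}
The first two expectations are averages of covariances given $B$, so we can bound them with Eqs.~\eqref{eq:cs} and~\eqref{eq:alpha}. For the third, note that $\E\hat S^2=\Gamma(B|\F)$, and that
\[
\E\Big(\sum_ab_a\alpha_a\Big)^2\le\E\Big[\sum_ab_a(u)^2\sum_a\E[\alpha_a^2|u]\Big]\le\beta_iD/\kappa^2 .
\]
Applying Cauchy--Schwarz to each term of Eq.~\eqref{eq:split} and dividing by $\sqrt D$ yields
\[
\sqrt D\le\sqrt{(1+\omega)\,\E\,\Gamma(x_i|\F,B)}+\frac1\kappa\sqrt{\E\,\Gamma(o|\F,B)}+\frac1\kappa\sqrt{\beta_i\,\Gamma(B|\F)} .
\]
Now square, using $(t_1+t_2+t_3)^2\le(1+\omega)t_1^2+2(1+1/\omega)(t_2^2+t_3^2)$ and $2(1+1/\omega)\le17/\kappa$.
\end{proof}

\subsection{From the circuit to the random sample}
\label{sec:finish}

\paragraph{A differential inequality.} The pair $(\F,B)$ is the observation of Sec.~\ref{sec:hybrid} with $J+1$ batches in place of $J$. The geometric variable $J_0$ satisfies $\Pr(J_0+1=j)\le(1+\omega)\Pr(J_0=j)$ for every $j$, and adding $J_1$ preserves this inequality. Removing the extra batch therefore costs at most a factor $1+\omega$ in the expectation of any nonnegative quantity. In particular,
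\[
\E\sum_{i\in H}\Gamma(x_i|\F,B)\le(1+\omega)\,\pi\,\partial_\rho V,\qquad \E\,\Gamma(o|\F,B)\le(1+\omega)\,\partial_\mu V .
\]
Sum Eq.~\eqref{eq:exchange} over $i\in H$ and take expectations. Using $|H|\le N$, Lemma~\ref{lem:budget} and Eq.~\eqref{eq:derivs}, we obtain
\begin{equation}
\label{eq:pde}
\partial_\tau V\le(1+\omega)^3\,\partial_\rho V+\frac{17}{\pi\kappa^3}\Big((1+\omega)N\,\partial_\mu V+2\Lambda\,\partial_\lambda V\Big).
\end{equation}
For $0\le t\le1$, follow the path
\[
\tau=(1-\kappa)(1-t),\qquad\rho=(1-\kappa/2)\,t,\qquad\lambda=\frac{68\Lambda}{\kappa^4}\,t,\qquad\mu=\frac{34N}{\kappa^4}\,t .
\]
Along it $\pi\ge\kappa/2$. Also $(1-\kappa)(1+\omega)^3\le(1-\kappa)(1+\kappa/2)\le1-\kappa/2$. Multiplying Eq.~\eqref{eq:pde} by $1-\kappa$ then shows that $dV/dt\ge0$.

\paragraph{The endpoints.} At $t=0$ the observer sees $y$, and sees each label with probability $1-\kappa$. Fill in the missing labels with independent draws from $\Pi$. Given $(u,\xx,y)$, the resulting labels are independent with densities $(1-\kappa)\tilde f_\theta/r+\kappa=f_\theta/r$, exactly as in the original population. So $V\ge I_y$ at $t=0$.

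At $t=1$ no label of the $N$ cells is shown. Everything seen of those cells, including $y$, can be simulated from their $N$ anonymous responses. So $V\le\E\,I(\nu,K)$ at $t=1$, where $\nu$ is the number of cells in the $J$ batches and $K$ is $N$ plus a Poisson variable with mean $34N/\kappa^4$. This proves the inequality $I_y\le\E\,I(\nu,K)$.

\paragraph{The size of the sample.} Let $\lambda_1=68\Lambda/\kappa^4$ and $z=\omega\kappa/(8R)$. A run length satisfies $\E e^{zG}\le(1-z/\kappa)^{-1}\le e^{2z/\kappa}$. The corresponding moment for the size of a batch is thus at most $e^{\omega/4}\le1+\omega/2$. Hence
\[
\E e^{z\nu}\le\E(1+\omega/2)^{J}=2e^{\omega\lambda_1/2}.
\]
By the inequalities of Jensen and Markov,
\[
\E\nu\le\frac{1+\omega\lambda_1/2}{z},\qquad
\Pr\Big(\nu>\frac{1+\omega\lambda_1/2+\ln(1/\epsilon)}{z}\Big)\le\epsilon .
\]
Since $1/z=O(\kappa^{-6})$ and $\omega\lambda_1=O(\Lambda\kappa^{-3})$, we can take $C=O(\delta^{-9})$. Equation~\eqref{eq:tail} follows because $I(m)$ is nondecreasing and at most $I_u$.

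\paragraph{Shannon information.} We have compared two fixed channels from $u$, for every law of $u$ and every score. The passage to relative entropy is known \cite{makur}, and runs as follows. For two laws $P,P'$, let $\mathcal I(t)$ be the Fisher information of the family $(1-t)P'+tP$, whose score is bounded for $0<t<1$. Taylor's formula gives $\KL(P\|P')=\int_0^1(1-t)\,\mathcal I(t)\,dt$. Channels map mixtures to mixtures, so the ordering of Fisher informations gives the same ordering of the relative entropies between outputs. Take $P=P_s$, let $P'$ be the average of $P_s$ over stimuli, and average over $s$. This completes the proof of Theorem~\ref{thm:main}. \qed

\paragraph{Cell classes.} Suppose the circuit knows that $N_c$ specified cells have labels drawn from $\Pi_c$, for finitely many classes $c$. Define $r$ and $\tilde f$ within each class. Put $R$ runs from every class into a batch, and give each class its own Poisson number of anonymous cells. Both lemmas hold as before, with $o$ taken from the class of cell $i$. The circuit is then bounded by a sample containing, on average, at most $C(\Lambda+1)$ identified and $CN_c$ anonymous cells from each class.

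\subsection{Circuits of limited capacity}
\label{sec:capacity}

Let $P_0$ be the capacity-achieving output law, so that $\KL(Q(\cdot|\xx)\|P_0)\le\mathcal C$ for every $\xx$ \cite{gallager}. Set $\eta=\epsilon^2/81$ and $T=(\mathcal C+1)/\eta$. The negative part of $\ell=\ln[Q(y|\xx)/P_0(y)]$ has mean at most $1$, so $\Pr(\ell>T)\le\eta$.

Define a new output $y'$ by replacing $y$ with a fresh draw from $P_0$ whenever $\ell>T$, and also whenever an independent coin of probability $\eta$ comes up. Then $\Pr(y'\ne y)\le2\eta$. The new circuit lies between $\eta P_0$ and $(e^T+1)P_0$, so its range is at most $T+\ln(2/\eta)\le2T$.

Let $m_4=(\E S^4)^{1/4}$ and $b=m_4\eta^{-1/4}$. Let $\psi(\theta,y)$ be $\E[S|\theta_1,\dots,\theta_N,y]$ clipped to $[-b,b]$. Clipping adds at most $m_4^4/b^2$ to the mean squared error. Using $\psi(\theta,y')$ to estimate $S$ gives
\begin{align*}
I_u-I_{y'}&\le\E\big(S-\psi(\theta,y)\big)^2+\E\big[(|S|+b)^2\,\mathbf 1\{y'\ne y\}\big]\\
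&\le I_u-I_y+m_4^4/b^2+2m_4^2\sqrt{2\eta}+4\eta b^2\ \le\ I_u-I_y+8\sqrt\eta\,m_4^2 .
\end{align*}
Equation~\eqref{eq:tail}, with error parameter $\eta$, gives $I_{y'}\le I(\lceil4CT\rceil)+\eta m_4^2$. The two errors sum to at most $9\sqrt\eta\,m_4^2=\epsilon m_4^2$, which proves Corollary~\ref{cor:capacity}. \qed

\subsection{Analog input currents}
\label{sec:analog}

We build an auxiliary discrete code. A cell has a standard Gaussian label $\ww$. It quantizes $\ww\cdot u+(\sigma/2)\zeta$ into finitely many intervals, and with a small probability it replaces the result by an independent draw from the same marginal law. Since $|u|=1$, that law does not depend on $u$ or $d$. The code is therefore rate-neutral and has a positive floor. By data processing, $I(m)\le I_{\rm lin}(m)$.

Represent each interval by its conditional mean, rescaled so that the response $x$ has mean zero and variance one. Then $\E[x\ww|u]=\chi u$, where $\chi$ does not depend on $u$ or $d$. As the quantizer is refined and the replacement probability tends to zero, $\chi\to(1+\sigma^2/4)^{-1/2}$. Fix a choice, depending only on $\sigma$, for which $\sigma_1^2=\chi^{-2}-1<\sigma^2$.

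For each $j\le M$, take $T$ auxiliary cells and form $T^{-1/2}\sum(\ww,x/\chi)$. Given $u$, the central limit theorem shows that this pair converges in law to $(\ww_j,\ww_j\cdot u+\sigma_1\zeta_j)$. Add independent Gaussian noise of variance $\sigma^2-\sigma_1^2$ to the second components and feed them to the given circuit. The result is an untuned circuit on $MT$ cells with range at most $\Lambda$. By Theorem~\ref{thm:main}, its information is at most $\E\,I_{\rm lin}(\nu)$ for every $T$.

The added noise makes the output probabilities continuous functions of the summed responses. Hence, given $u$, the summed labels and the output converge jointly in law to $(\ww_1,\dots,\ww_M,y)$. Finally,
\[
I_y=\sup_\psi\ \E\big[2S\,\psi(\ww_1,\dots,\ww_M,y)-\psi(\ww_1,\dots,\ww_M,y)^2\big],
\]
where it suffices to take $\psi$ bounded and continuous. For each such $\psi$, dominated convergence shows that the expectation is the limit of its finite-$T$ counterparts. Each of those is at most $\E\,I_{\rm lin}(\nu)$. This proves Corollary~\ref{cor:analog}. \qed

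\subsection{Randomly wired networks}
\label{sec:random}

We use the following replacement rule. Suppose that one more copy of $O$ always has at least $c_0$ times the gain of one more copy of $O'$. Then a Poisson number of copies of $O$ with mean $\lambda$ is at least as informative as a Poisson number of copies of $O'$ with mean $c_0\lambda$. To see this, observe both kinds with means $t\lambda$ and $(1-t)c_0\lambda$. By Eq.~\eqref{eq:poisson}, the information is nondecreasing in $t$.

We also use two Chernoff bounds. A Poisson variable with mean $m/2$ exceeds $m$ with probability at most $e^{-m/6}$. A Poisson or binomial variable with mean at least $\lambda$ falls below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

To \emph{attenuate} a binary response by $a\in(0,1]$ is to multiply it by an unobserved independent sign with mean $a$.

\paragraph{The input layer.} Let $V_0^{a}(m)$ be the information in $m$ identified cells attenuated by $a$. Given any previous observations and its own label, a new response has variance at least $4\delta(1-\delta)\ge2\delta$. By Eq.~\eqref{eq:binary}, attenuation leaves at least a fraction $2\delta a^2$ of its gain. The replacement rule with $\lambda=m/2$ gives
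\begin{equation}
\label{eq:atten}
V_0^{a}(m)\ge I\big(\lfloor\delta a^2m/2\rfloor\big)-2e^{-\delta a^2m/8}I_u .
\end{equation}

\paragraph{One network layer.} Put $V_0=V_0^{1/2}$. For $l\ge1$, let $V_l(m)$ be the information in $m$ neurons of the kind used in layer $l$, attenuated by $1/2$, together with their weights and all earlier weights and labels. Let $\zz\in\{-1,1\}^M$ be layer $l-1$, and let $\vv=\Cov(S,\zz|\F)$ for the current observation $\F$.

For a new attenuated neuron $(\ww,\tilde y)$, take $\psi=\sqrt M\,\tilde y\,\ww\cdot\vv$. Then $\E[\psi^2|\F]=|\vv|^2$. Decomposing $\ww$ along $\zz$ gives $\E[\psi|\F,u,\zz]=\gamma\,\zz\cdot\vv/(2\sqrt M)$. By Eq.~\eqref{eq:cs}, the neuron has gain at least $\gamma^2|\vv|^2/(4M)$.

Compare this with a \emph{probe}, which reports a uniformly chosen index $j$ and a copy of $z_j$ attenuated by $1/2$. The copy has conditional variance at least $3/4$, so by Eq.~\eqref{eq:binary} a probe has gain at most $|\vv|^2/(3M)$. A Poisson number of attenuated neurons with mean $m/2$ can thus be replaced by a Poisson number of probes with mean $3\gamma^2m/8$.

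For $m\le n\le M$, the number of distinct cells probed is binomial, with mean $M(1-e^{-3\gamma^2m/(8M)})\ge\gamma^2m/4$. Keep only the first probe of each cell, and discard the weights or labels of the unprobed cells in layer $l-1$. What remains is the observation that defines $V_{l-1}$. Therefore
\begin{equation}
\label{eq:layer}
V_l(m)\ge V_{l-1}\big(\lfloor\gamma^2m/8\rfloor\big)-2e^{-\gamma^2m/32}I_u .
\end{equation}

Start from $I_y\ge V_L(n)$, apply Eq.~\eqref{eq:layer} $L$ times, and finish with Eq.~\eqref{eq:atten}. This gives Eq.~\eqref{eq:lower} for all $n$ above a threshold depending only on $\delta$, $\gamma$ and $L$. Enlarging $C'$ covers the remaining $n$.

For the upper bound, the network has range at most $n\ln[(1+\sup|g|)/(1-\sup|g|)]$. The law of its weights is unchanged when the inputs are multiplied by random signs. So Eq.~\eqref{eq:tail} applies, and we take $\epsilon=e^{-n}$. This proves Theorem~\ref{thm:random}. \qed

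\subsection{Equivalence of robustness and saturation}
\label{sec:equiv}

Because $I_u=O(I_x)$, errors of size $o(I_u)$ are negligible.

If (a) holds, choose $n_N=o(N)$ with $n_N\to\infty$ and $cn_N\ge m_N$. Theorem~\ref{thm:random} then gives (c). If (c) holds, take $g=\frac12\,\mathrm{sign}$. The network has range at most $n_N\ln3$, which gives (d). If (d) holds, Eq.~\eqref{eq:tail} with $\epsilon=1/N$ gives (a).

For (b), let $a_\sigma=2\Phi(1/\sigma)-1$, where $\Phi$ is the standard normal distribution function. The sign of a noisy response is the original response attenuated by $a_\sigma$. So Eq.~\eqref{eq:atten}, with $m=N$, shows that (a) implies (b).

Conversely, $a_\sigma$ is the total variation distance between $\mathcal N(1,\sigma^2)$ and $\mathcal N(-1,\sigma^2)$. A noisy response can therefore be simulated by looking at the true response with probability $a_\sigma$, and otherwise drawing from the normalized overlap of the two densities. The noisy population thus has information at most $I(\lceil2a_\sigma N\rceil)+o(I_u)$. Since $a_\sigma\to0$ as $\sigma\to\infty$, (b) implies that $I(\lceil\epsilon N\rceil)/I_x\to1$ for every $0<\epsilon<1$. Letting $\epsilon$ decrease slowly enough with $N$ gives (a). This proves Theorem~\ref{thm:equiv}. \qed

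\subsection{Examples showing that the assumptions are needed}
\label{sec:examples}

Let $u=\pm1$ with probabilities $(1\pm s)/2$. At $s=0$ we have $S=u$ and $I_u=1$. Each circuit below has one binary output, flipped with probability $1/4$, so $\Lambda=\ln3$. We take $\delta\le1/8$.

Give each cell a label $(e,k)$, where $e$ is a uniform sign, and $k=1$ with probability $q$ and $k=0$ otherwise. Its response is $eu^k$, flipped with probability $\delta$. This code is rate-neutral, and $I(m)\le qm$.

\paragraph{The noise floor.} Let the circuit multiply $N=\lfloor1/(8\delta)\rfloor$ responses. When exactly one cell has $k=1$, the information is $(1-2\delta)^{2N}/4\ge1/8$. Hence $I_y\ge Nq(1-q)^{N-1}/8$. Letting $q\to0$ in Eq.~\eqref{eq:main} forces $\E\nu\ge N/8$, so $C$ is at least of order $1/\delta$.

\paragraph{Tuning.} Take $N\gg1/q$, and let a tuned circuit relay one cell with $k=1$. Its information approaches $(1-2\delta)^2/4$, whereas $\E\,I(\nu)\le q\,\E\nu\to0$ as $q\to0$.

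\paragraph{Pooling.} Instead let all cells be identical, with mean response $\epsilon u$. Then $\E\,I(\nu)\to0$ as $\epsilon\to0$. A majority vote over $N\gg\epsilon^{-2}$ cells is untuned, and it transmits information close to $1/4$. So the anonymous cells cannot be omitted from Eq.~\eqref{eq:main}.

\end{document}
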